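# A Short Proof of Equilibrium Existence in Strongly Competitive Fixed Budget Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fixed budget game, users divide positive budgets among machines, and each machine is shared in proportion to the bids on it. Feldman, Lai and Zhang showed that, for linear utilities, a pure Nash equilibrium exists if every machine is valued by at least two users. We give a short proof of this theorem. One fixed price floor makes the game continuous, and one deviation shows that the floor changes no equilibrium. The proof needs no limit of games, no Lagrange multipliers and no theorem on discontinuous games. When budgets are also equal and weights normalized, we give short complete proofs of their efficiency and fairness bounds, including the efficiency bound $3/4$ for two users.

## 1 Introduction

A shared cluster must divide its machines among users who value them differently. One simple method gives each user a budget, lets him spread it over the machines, and shares each machine in proportion to the bids. Feldman, Lai and Zhang [5] studied the resulting *fixed budget game*. Their basic theorem is that a pure Nash equilibrium exists when utilities are linear and the game is *strongly competitive*, meaning that every machine has at least two interested users.

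The obstacle to a proof is a discontinuity: an arbitrarily small bid wins the whole of an empty machine. In [5], a small outside bid is added to every machine and then sent to zero. This requires uniform estimates on multipliers and prices, a convergent subsequence, and a passage to the limit in the optimality conditions. The alternative is to invoke a general theorem on discontinuous games, such as Reny's [9].

We avoid both by choosing a different perturbation. An outside bid changes the allocation at every price, so it must be removed in the end. A price floor changes nothing at prices above the floor, so it can stay.

The paper makes two contributions.

- **We prove existence with a single auxiliary game.** We divide each bid by $\max(\text{price},\varepsilon)$ in place of the price. Payoffs become continuous and remain concave, so an equilibrium exists. If a price were at most $\varepsilon$, an interested user holding at most half of that machine could obtain two thirds of it by moving $2\varepsilon$ of his budget. For small $\varepsilon$ this is profitable. Hence the floor is inactive, and we have an equilibrium of the original game. This proves Theorem 1 of [5] for all positive budgets and nonnegative weights satisfying strong competitiveness.

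- **We derive the performance bounds by summing inequalities over machines.** For strongly competitive games with equal budgets and normalized linear utilities, we prove Theorems 2 and 3 of [5], including tightness. The two-user efficiency bound follows from one inequality with two cases. For $m$ users, the worst efficiency is $(2+o(1))/\sqrt m$.

Section 2 defines the game and states the existence theorem. Section 3 treats efficiency and fairness, Section 4 discusses earlier work, and Section 5 concludes. Appendix A contains the whole existence proof and uses nothing from Section 3. Appendix B proves the two-user efficiency bound.

## 2 The Model

**Price-Anticipating Resource Allocation.** There are $m$ users and $n$ divisible machines. User $i$ has a budget $X_i>0$ and chooses bids $x_{ij}\ge0$ with $\sum_jx_{ij}=X_i$. The *price* of machine $j$ is $Y_j=\sum_ix_{ij}$. User $i$ receives the share $r_{ij}=x_{ij}/Y_j$, taken to be $0$ if $Y_j=0$. We write $\mathbf x_i$ and $\mathbf r_i$ for his vectors of bids and shares.

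**Utility Functions.** User $i$ has weights $w_{ij}\ge0$ and utility $U_i(\mathbf r_i)=\sum_jw_{ij}r_{ij}$. This is the infinite parallelism model of [5], in which all three of its theorems are set.

**Best Response.** A bid vector is a best response if it maximizes the user's utility given the other bids. Against a total opposing bid $y$, a bid $x$ earns the share $x/(x+y)$. This is concave in $x\ge0$. Concavity also holds for $y=0$, when the share is $0$ at $x=0$ and $1$ for $x>0$. Each utility is therefore concave in the user's own bids, and *a locally optimal bid vector is a best response*.

**Nash Equilibrium.** A profile of bids is a pure Nash equilibrium if every user plays a best response. The game is *strongly competitive* if for every $j$ at least two users have $w_{ij}>0$.

**Theorem 1.** *Every strongly competitive game with positive budgets and linear utilities has a pure Nash equilibrium. In every such equilibrium, all prices are positive.*

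The proof is in Appendix A.

**Efficiency (Price of Anarchy).** For a given allocation, let $u_i=U_i(\mathbf r_i)$ and $U=\sum_iu_i$. The largest possible welfare is $U^*=\sum_j\max_iw_{ij}$, and the *efficiency* of the allocation is $U/U^*$.

**Fairness.** The *utility uniformity* of an allocation is $\min_iu_i/\max_iu_i$. Its *envy-freeness* is the largest $\rho\le1$ such that $u_i\ge\rho\,U_i(\mathbf r_k)$ for all $i,k$. For a game $Q$, we write $\pi(Q)$, $\tau(Q)$ and $\rho(Q)$ for the infima of efficiency, utility uniformity and envy-freeness over its equilibria.

## 3 Nash Equilibrium

As in [5], the games in this section are strongly competitive and *symmetric*: $X_i=1$ and $\sum_jw_{ij}=1$ for every $i$. In particular, $u_i\le1$ and $\sum_jY_j=m$.

At positive prices, the marginal utility of user $i$ on machine $j$ is $w_{ij}(1-r_{ij})/Y_j$. By concavity, a profile with positive prices is an equilibrium if and only if there are numbers $\lambda_i\ge0$ such that

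$$
w_{ij}(1-r_{ij})\le\lambda_iY_j,\qquad\text{with equality if }r_{ij}>0. \tag{1}
$$

By Theorem 1, this describes all equilibria. Multiply (1) by $r_{ij}$ and sum over $j$. Since $\sum_jY_jr_{ij}=1$, we get

$$
\lambda_i=\sum_jw_{ij}r_{ij}(1-r_{ij})\le u_i(1-u_i), \tag{2}
$$

where the inequality is Jensen's. Summing (1) itself over $j$ gives $1-u_i\le m\lambda_i\le mu_i(1-u_i)$. Either $u_i=1$ or we may cancel $1-u_i$, and in both cases

$$
u_i\ge1/m. \tag{3}
$$

Condition (1) also produces our examples. Choose any bids with unit budgets and at least two positive bids on each machine. Define the weights by

$$
w_{ij}=c_i\,\frac{Y_j^2}{Y_j-x_{ij}}\ \text{ if }x_{ij}>0,\qquad w_{ij}=0\ \text{ otherwise}, \tag{4}
$$

where $c_i$ makes user $i$'s weights sum to $1$. This game is symmetric and strongly competitive. The chosen bids satisfy (1) with $\lambda_i=c_i$, so they form an equilibrium.

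### 3.1 Two-player Games

We begin with an example, stated for any fixed $m\ge2$ so that we can reuse it.

**A cheap machine.** Take two machines. User 1 bids $(t,1-t)$, every other user bids $(t^3,1-t^3)$, and the weights are given by (4). Let $t\to0$, so that $Y_1\sim t$ and $Y_2\to m$.

Before normalization, every user's weight on machine 2 tends to $m^2/(m-1)$. The weight on machine 1 tends to infinity for user 1 and to zero for the others. The normalized weights therefore tend to $(1,0)$ for user 1 and to $(0,1)$ for the others. Since $r_{11}\to1$ and $r_{i2}\to1/m$, we have

$$
u_1\to1,\qquad u_i\to1/m\quad(i\ne1),\qquad U^*\to2. \tag{5}
$$

For $m=2$, the efficiency tends to $3/4$ and the utility uniformity to $1/2$.

No equilibrium of a two-user game does worse. Appendix B shows that $U\ge\frac34U^*$. By (3), both utilities lie in $[1/2,1]$, so the uniformity is at least $1/2$. Each user values the other's bundle at $1-u_i\le u_i$, so there is no envy. We have obtained the following.

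**Theorem 2.** *Every symmetric, strongly competitive game $Q$ with two users and linear utilities satisfies $\pi(Q)\ge3/4$, $\tau(Q)\ge1/2$ and $\rho(Q)=1$. None of these constants can be improved.*

### 3.2 Multi-player Game

**Efficiency.** The following example is adapted from [5]. Let $m\ge2$ and take $k=\lfloor\sqrt m\rfloor$ machines. For $i\le k$, user $i$ bids everything on machine $i$. Each remaining user bids $1/k$ on every machine. Use the weights (4). All prices equal $m/k$, so $U=k^2/m+(m-k)/m<2$, while $U^*=k$. The efficiency is below $2/\lfloor\sqrt m\rfloor$.

For the lower bound, fix any equilibrium, and assign each machine to a user who values it most. Let $v_i\le1$ be user $i$'s value for the machines assigned to him, and let $P_i$ be their total equilibrium price. Then $\sum_iv_i=U^*$ and $\sum_iP_i=m$.

Summing (1) over these machines and using $\lambda_i\le u_i$ gives $v_i\le u_i+u_iP_i$. By (3), $d_i=u_i-1/m$ is nonnegative, and so

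$$
v_i-u_i-P_i/m\ \le\ \min(1,d_iP_i)\ \le\ \sqrt{d_iP_i}.
$$

Sum over $i$ and apply the Cauchy–Schwarz inequality. Since $\sum_id_i=U-1\ge0$ and $\sqrt{U-1}\le U/2$,

$$
U^*\le U+1+\sqrt{m(U-1)}\le\Bigl(2+\frac{\sqrt m}{2}\Bigr)U.
$$

**Utility uniformity.** By (3), the uniformity is at least $1/m$. By (5), this bound is tight for every $m$.

**Envy-freeness.** Fix users $i\ne k$. Multiply (1) by $r_{kj}$ and sum over $j$. User $k$ spends one unit, so the right side becomes $\lambda_i$, which equals $u_i-\sum_jw_{ij}r_{ij}^2$ by (2). Hence

$$
u_i\ge\sum_jw_{ij}\bigl(r_{ij}^2+(1-r_{ij})r_{kj}\bigr).
$$

Put $s=r_{kj}$ and $z=1-r_{ij}$, so that $s\le z$. If $s>0$, the expression in parentheses is

$$
(1-z)^2+zs\ \ge\ s\Bigl(\frac{(1-z)^2}{z}+z\Bigr)=s\Bigl(2z+\frac1z-2\Bigr)\ \ge\ (2\sqrt2-2)s.
$$

The final bound is trivial if $s=0$. Thus $u_i\ge(2\sqrt2-2)\,U_i(\mathbf r_k)$.

For tightness, take two machines and $m\ge3$. User 1 bids $(\sqrt2-1,\,2-\sqrt2)$, user 2 bids $(1,0)$, and all others bid $(0,1)$. Under (4), user 1's weights before normalization are $2$ and $Y_2^2/(m-2)$, where $Y_2=m-\sqrt2$. In these units he values user 2's bundle at $\sqrt2$, and his own at

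$$
(2-\sqrt2)\Bigl(1+\frac{Y_2}{m-2}\Bigr).
$$

As $m\to\infty$, the ratio tends to $(4-2\sqrt2)/\sqrt2=2\sqrt2-2$.

We collect these results.

**Theorem 3.** *Every symmetric, strongly competitive game $Q$ with $m\ge2$ users and linear utilities satisfies*

$$
\pi(Q)\ge\frac{2}{\sqrt m+4},\qquad\tau(Q)\ge\frac1m,\qquad\rho(Q)\ge2\sqrt2-2.
$$

*The second bound is tight for every $m$. The first and third are asymptotically tight as $m\to\infty$.*

## 4 Related Work

Earlier work falls into two groups, on existence and on performance.

The allocation rule is the trading post of Shapley and Shubik [11], and the game is also known as a lottery Blotto game. Theorem 1 is due to Feldman, Lai and Zhang [5], and Zhang [14] treats more general utilities. Brânzei, Forero, Larson and Miltersen [1] prove existence when a positive outside bid is part of the game. Kim, Kim and Kim [8] prove existence for lottery Blotto games with player-specific values. Brânzei, Gkatzelis and Mehta [2] prove it for CES utilities using Reny's theorem [9]. For related models, see Xu, Zenou and Zhou [13] on conflict networks, Deng et al. [4], who apply Brouwer's theorem to the multipliers of pairwise contests, and Wen, Bax and Li [12], who apply it to a region of bids bounded away from zero in a single auction.

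Two of our ingredients are familiar. Applying Rosen's theorem [10] to a perturbed game and bounding its prices from below is the plan of [5]. The observation that some interested user can cheaply improve his share of a nearly empty machine is the usual way to verify Reny's condition for contests. What we add is a perturbation that preserves concavity and leaves the equilibria exactly unchanged, so that neither a limit nor Reny's theorem is needed. We have not seen it used for this game.

Avoiding multipliers also avoids a difficulty in Appendix A of the arXiv version of [5], which bounds them below by a positive constant. That bound can fail. Give user 1 the weights $(\frac12,\frac12,0)$ and two other users the weights $(\frac1{20},\frac1{20},\frac9{10})$, with unit budgets. The bids $(\frac12,\frac12,0)$, $(0,0,1)$, $(0,0,1)$ form an equilibrium for every sufficiently small outside bid, and user 1's multiplier tends to zero with the outside bid.

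The bounds of Section 3 are due to [5, 14], where the $m$-user efficiency is stated as $\Theta(1/\sqrt m)$. The two-user efficiency argument in the arXiv version of [5] merges machines, reduces the problem to a cubic equation, and omits the final algebra. Appendix B replaces all three steps. Its use of $1-r+r^2\ge3/4$ recalls the analysis of Johari and Tsitsiklis [7] for users without budgets. We have not compared our calculations with the proofs in [8, 14], and we claim no novelty for the method of Section 3.2.

## 5 Conclusions

In a strongly competitive game with linear utilities and positive budgets, a sufficiently low price floor removes the discontinuity without changing the equilibria. Existence then follows from the classical theorem for continuous concave games. In the symmetric case, the efficiency and fairness bounds follow from weighted sums of the first-order conditions.

The argument depends on concavity. It does not cover the finite parallelism model of [5], and it says nothing about the convergence of best-response dynamics.

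## Appendix A: Proof of Theorem 1

We use one classical result [3, 10].

**Fact.** *A game with finitely many players has a pure Nash equilibrium if each strategy set is a nonempty compact convex subset of a Euclidean space, and each payoff is continuous in the profile and concave in the player's own strategy.*

Let $Q$ be the given game and let $W_i=\sum_jw_{ij}$. Fix $\varepsilon>0$ such that

$$
12\,\varepsilon\,W_i<w_{ij}X_i\qquad\text{whenever }w_{ij}>0. \tag{6}
$$

Let $\widehat Q$ be the game with the same bids and weights, but with the shares

$$
\widehat r_{ij}=\frac{x_{ij}}{\max(Y_j,\varepsilon)}=\min\Bigl(r_{ij},\frac{x_{ij}}{\varepsilon}\Bigr).
$$

The first expression is continuous in all the bids. The second is a minimum of two concave functions of $x_{ij}$, so it is concave. By the Fact, $\widehat Q$ has an equilibrium.

**Lemma 1.** *At every equilibrium of $\widehat Q$ or of $Q$, all prices exceed $\varepsilon$.*

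*Proof.* Suppose $Y_j\le\varepsilon$. Two users value machine $j$, so one of them, say $i$, holds at most half of it. Put $t=2\varepsilon/X_i$, which is less than $1$ by (6). Let user $i$ multiply all his bids by $1-t$ and add the freed amount $2\varepsilon$ to machine $j$.

On machine $j$ he now bids at least $2\varepsilon$ against at most $\varepsilon$, so his share is at least $2/3$. On any other machine where he bids, the numerator of his share is multiplied by $1-t$ and the denominator does not grow, so the share falls by at most $t$. His utility therefore rises by at least $w_{ij}/6-tW_i$, which is positive by (6). This contradicts equilibrium. ∎

Take an equilibrium of $\widehat Q$. By Lemma 1, the two games have the same payoffs in a neighborhood of it. Each user's bids are therefore locally optimal in $Q$, and by concavity they are a best response. So the profile is an equilibrium of $Q$. Lemma 1 also gives positivity of prices at every equilibrium of $Q$. This proves Theorem 1. ∎

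**Remark 1.** The last step works equally well with the games exchanged. Thus $Q$ and $\widehat Q$ have exactly the same equilibria.

**Remark 2.** The Fact follows quickly from Brouwer's theorem, by an argument of Geanakoplos [6]. Let $f_i$ denote the payoffs. Map a profile $\mathbf x$ to the profile whose $i$th entry maximizes $f_i(\mathbf z,\mathbf x_{-i})-\|\mathbf z-\mathbf x_i\|^2$ over strategies $\mathbf z$. The maximizer is unique by strict concavity, and hence continuous in $\mathbf x$ by compactness. So the map has a fixed point. If some $\mathbf z$ improved $f_i$ there by $g>0$, then moving a fraction $s$ of the way toward $\mathbf z$ would improve the penalized payoff by at least $sg-s^2\|\mathbf z-\mathbf x_i\|^2$. This is positive for small $s$, a contradiction.

## Appendix B: Proof of Theorem 2

It remains to show that $U\ge\frac34U^*$ at every equilibrium. Number the two users so that $\lambda_1\le\lambda_2$. For a machine $j$, abbreviate

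$$
a=w_{1j},\qquad b=w_{2j},\qquad r=r_{1j},\qquad q=r_{2j}=1-r.
$$

Then $aq\le br$. This is trivial if $q=0$, and otherwise (1) gives $aq\le\lambda_1Y_j\le\lambda_2Y_j=br$.

**Lemma 2.** *On every machine,*

$$
\tfrac34\max(a,b)+\tfrac14a\ \le\ ar+bq+br^2.
$$

*Proof.* If $a\ge b$, the left side is $a=ar+aq\le ar+br$, and $r\le r+q^2=q+r^2$. If $a<b$, the right side exceeds the left by $ar^2+(b-a)(r-\frac12)^2\ge0$. ∎

Summing Lemma 2 over the machines gives

$$
\tfrac34U^*+\tfrac14\ \le\ U+\sum_jw_{2j}r_{1j}^2.
$$

By (1), $w_{2j}r_{1j}\le\lambda_2Y_j$. The last sum is therefore at most $\lambda_2\sum_jY_jr_{1j}=\lambda_2$, and $\lambda_2\le\frac14$ by (2). Hence $U\ge\frac34U^*$. ∎
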